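# Secure Source Coding of Parallel Gaussian Sources under an Access Structure via Almost Entropic Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a vector Gaussian source that is compressed into a public database for users with Gaussian side information. Authorized sets of users must reconstruct the source, and the leakage to all other sets must be small. ZivariFard and Chou determined the rate-leakage region for scalar sources and left the vector case open. This paper treats parallel sources, whose components are independent and remain so given the side information of any set of users. There is one distortion level per component and one leakage constraint per unauthorized set. The main result expresses the region through almost entropic polymatroids, up to half a bit per intermediate level of side information. The expression is exact when there is no such level. This is the case if the source is scalar, if one authorized set is weakest on all components, or if each component is measured only once. When each user measures a component of its own and the distortions are below the variances, threshold access structures have a closed-form region. In the same model with arbitrary access structures, achievability of a rate-leakage pair is undecidable.

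## I. Introduction

Secret sharing [2] protects stored data by allowing only prescribed sets of users to recover it. ZivariFard and Chou [1] replaced the private shares with a public database and side information, and exact recovery with a distortion constraint. For a scalar Gaussian source, they found the trade-off between storage rate and leakage in closed form [1, Theorem 1]. It depends only on the weakest authorized set and the strongest unauthorized set. They stated the vector case as an open problem.

### A. Problem overview

For a vector source, each of two sets of users may know more than the other about some component. A weakest or strongest set then need not exist. We study this situation for parallel sources, with distortion levels common to all authorized sets and a separate leakage constraint for each unauthorized set.

Theorem 1 determines the region for every access structure, up to half a bit per intermediate level of side information, as defined in Section IV. It is exact when there is no such level, and it contains [1, Theorem 1] as the case of one component and equal leakage constraints.

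Theorems 2 and 3 concern the model in which each user measures its own component, the distortions are below the variances, and no user is redundant or indispensable. Theorem 2 gives a closed form when the authorized sets are the spanning sets of an almost entropic matroid, which covers threshold structures. Theorem 3 shows that membership in the region is undecidable for general access structures. Thus the vector problem has no general formula of the kind found in [1].

### B. Novelties and main challenges

- The converse of [1] treats one authorized and one unauthorized set at a time. For vector sources, the leakages to different sets compete, as Example 1 shows. We capture this by extracting a single almost entropic polymatroid from an arbitrary code.
- The extraction must lose nothing at finite signal-to-noise ratio. We achieve this by conditioning on hashes of the side information, with rates that cancel the contribution of a Gaussian test channel.
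- For achievability, the polymatroid need not be linear. We turn it into a deterministic code by covering the space of bin indices with translates of a type class.

### C. Related works

Secure lossy source coding with one decoder and one eavesdropper was studied by Villard and Piantanida [3] and, for vector Gaussian sources, by Ekrem and Ulukus [4]. Xu and Chen [5] solved that vector problem for arbitrary covariance matrices. Their result has no access structure, whereas ours requires a parallel source, so neither contains the other.

Without secrecy, Watanabe [6] and Unal and Wagner [7] solved classes of two-decoder problems with non-degraded side information and decoder-dependent distortions. We borrow their idea of enhancing the side information, and the variance-drop lemma used in [7]. Our scheme extends the split bin indices of Tian and Diggavi [8], which Watanabe combines across two components by a modular sum.

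Links between codes and matroids or entropy functions are known in secret sharing [9] and network coding [10]. Leakage in index coding, a discrete relative of our model, is studied in [11]. Our hashing step adapts the tightening argument of Matúš and Csirmaz [13]. Theorem 3 is a reduction from a theorem of Yashfe [14].

### D. Paper organization

Sections II and III give the notation and the model. Section IV states the results, Section V proves the converse of Theorem 1, and Section VI concludes. The remaining proofs are in the appendices.

## II. Notation

Logarithms are in base 2, and $[x]^+=\max\{x,0\}$. Vectors are compared componentwise, and $\vee$ is the componentwise maximum. For weights $(s_e)$, we write $s(S)=\sum_{e\in S}s_e$. For $\psi\ge0$ and $p>0$, let
$$\rho(\psi,p)=\tfrac12\log(1+\psi/p).$$

A function $f$ on the subsets of a finite set $\mathcal N$ is *almost entropic* if it is a limit of functions $S\mapsto H(\xi_S)$, where the $\xi_e$, $e\in\mathcal N$, are finite-valued random variables. Such functions are polymatroids: they vanish at $\emptyset$, are nondecreasing, and are submodular. They form a closed convex cone. We use the following facts, in which $f$ is almost entropic [12, Theorem 2], [13, Section 2].

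- **(P1)** Every contraction $S\mapsto f(S\cup T)-f(T)$ is almost entropic. In particular, so is every conditional entropy function $S\mapsto H(\xi_S|\eta)$ of finite-valued variables.
- **(P2)** Given $\gamma_e\ge0$, one can adjoin elements $z_e$, $e\in\mathcal N$, so that the extension is almost entropic and, for $S,J\subseteq\mathcal N$,
$$f(S\cup z_J)=\min_{I\subseteq J}\,[f(S\cup I)+\gamma(J\setminus I)].$$
This is an iterated principal extension, in which $z_e$ acts as a hash of $e$ of rate $\gamma_e$.
- **(P3)** For $\theta\ge0$, the truncation $\min\{f,\theta\}$ is almost entropic.

A matroid is almost entropic if its rank function is. This holds for every matroid representable over a finite field.

## III. Problem Statement

Let $\mathcal L=\{1,\dots,L\}$ be the set of users. Let $\mathbb A$ be a nonempty family of subsets of $\mathcal L$ that is closed under supersets, and let $\mathbb B=2^{\mathcal L}\setminus\mathbb A$. The source $\mathbf X=(X_1,\dots,X_d)$ and the side information $(Y_\ell)_{\ell\in\mathcal L}$ are zero-mean, jointly Gaussian and i.i.d. over time. Each $Y_\ell$ may be a vector.

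**Definition 1.** The source is *parallel* if, for every $S\subseteq\mathcal L$ including $S=\emptyset$, the matrix $\operatorname{Cov}(\mathbf X|Y_S)$ is diagonal and positive definite. The vector $\mathbf p_S$ of *precisions* has entries $p_{S,j}=1/\operatorname{Var}(X_j|Y_S)$. We write $\sigma_j^2=\operatorname{Var}(X_j)$ and $b_j=\sigma_j^{-2}$.

Every source considered in [1] is parallel, with $d=1$.

**Definition 2.** A code maps $\mathbf X^n$ to a message $M$ in a finite set $\mathcal M$. Each $A\in\mathbb A$ forms an estimate $\hat{\mathbf X}^n(A)$ from $(M,Y_A^n)$. Fix $D_1,\dots,D_d>0$. A tuple $(R,(\Delta_B)_{B\in\mathbb B})$ is achievable if, for every $\epsilon>0$, some code satisfies
$$\begin{aligned}
\tfrac1n\log|\mathcal M|&\le R+\epsilon,\\
\tfrac1n\mathbb E\|X_j^n-\hat X_j^n(A)\|^2&\le D_j+\epsilon &&(A\in\mathbb A,\ 1\le j\le d),\\
\tfrac1nI(\mathbf X^n;M,Y_B^n)&\le\Delta_B+\epsilon &&(B\in\mathbb B).
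\end{aligned}$$
The set of achievable tuples is denoted by $\mathcal R$.

The leakage criterion of [1] corresponds to $\Delta_B=\Delta$ for all $B$. Our converse also allows randomized encoders, while our codes are deterministic.

## IV. Main Results

### A. Results for general access structures

Let $\mathbb A_0$ consist of the authorized sets whose precision vectors are minimal among $\{\mathbf p_A:A\in\mathbb A\}$. For each $j$, consider the values $p_{S,j}$, $S\in\mathbb A_0\cup\mathbb B$, that lie in the interval
$$\Big[\min_{A\in\mathbb A_0}p_{A,j},\ \max_{A\in\mathbb A_0}p_{A,j}\Big].$$
List them without repetition as $q_{j,0}<\dots<q_{j,m_j}$. The levels strictly inside the interval are called *intermediate*. Half their total number is
$$\kappa=\tfrac12\sum_{j=1}^d[m_j-1]^+.$$
Let $\mathbf q_0=(q_{j,0})_j$, and define
$$\phi_j=[D_j^{-1}-q_{j,0}]^+,\qquad r_j(p)=\rho(\phi_j,p),\qquad r(\mathbf p)=\sum_jr_j(p_j).$$
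Thus $r(\mathbf p)$ is the Wyner–Ziv rate, at precision $\mathbf p$, of the Gaussian description that just serves the lowest authorized level on each component.

Each step between consecutive levels becomes an element of a ground set:
$$\mathcal E=\{(j,k):1\le k\le m_j\},\qquad s_{j,k}=r_j(q_{j,k-1})-r_j(q_{j,k}).$$
A set $S$ of users holds the elements $\mathcal E_S=\{(j,k)\in\mathcal E:q_{j,k}\le p_{S,j}\}$. Let $\mathcal H$ be the set of almost entropic functions $h$ on $\mathcal E$ such that
$$h(\{e\})\le s_e\quad(e\in\mathcal E),\qquad h(\mathcal E_A)=h(\mathcal E)\quad(A\in\mathbb A_0).\tag{1}$$
Let $\mathcal R^\star$ be the set of tuples such that, for some $h\in\mathcal H$,
$$R\ge\max_{A\in\mathbb A_0}r(\mathbf p_A),\tag{2}$$
$$\Delta_B\ge I(\mathbf X;Y_B)+r(\mathbf p_B\vee\mathbf q_0)-[h(\mathcal E)-h(\mathcal E_B)]\quad(B\in\mathbb B).\tag{3}$$
Here $I(\mathbf X;Y_B)=\frac12\sum_j\log(\sigma_j^2p_{B,j})$.

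**Theorem 1.** *For every parallel source, access structure and positive distortion levels,*
$$\mathcal R^\star+(0,\kappa,\dots,\kappa)\ \subseteq\ \mathcal R\ \subseteq\ \mathcal R^\star-(\kappa,\kappa,\dots,\kappa).$$
*In particular, $\mathcal R=\mathcal R^\star$ if there is no intermediate level.*

The converse is proved in Section V and achievability in Appendix B.

If each component is measured once, with the measurement available to any group of users, then $p_{S,j}$ takes at most two values and $\kappa=0$. Another exact case is the following, in which $\mathcal E$ is empty.

**Corollary 1.** *Suppose that the source is parallel and that some $A^\star\in\mathbb A$ satisfies $\mathbf p_{A^\star}\le\mathbf p_A$ for all $A\in\mathbb A$. Then $\mathcal R$ is given by*
$$R\ge r(\mathbf p_{A^\star}),\qquad \Delta_B\ge I(\mathbf X;Y_B)+r(\mathbf p_B\vee\mathbf p_{A^\star})\quad(B\in\mathbb B).$$

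**Remark 1 (Comparison with [1]).** For $d=1$, the hypothesis always holds, and $p_S=\sigma^{-2}+\operatorname{tr}(\boldsymbol\Sigma_S^{-1})$ in the notation of [1]. The bound on $\Delta_B$ increases with $p_B$. At the strongest $B$, it equals the function $g_1$ of [1, Theorem 1] if $p_B\le p_{A^\star}$, and $g_2$ otherwise. Corollary 1 also shows that one code minimizes the leakage to all unauthorized sets at once.

**Remark 2 (The gap cannot be removed).** Let $d=2$, $\sigma_j^2=1$ and $D_j=1/10$. Take three users with independent noises and precisions $(3,1)$, $(1,3)$ and $(2,2)$. Authorize the sets that contain user 1 or user 2.

Let $h(S)=\frac12\log\frac{11}8$ if $S$ contains $(1,2)$ or $(2,2)$, and $h(S)=0$ otherwise. Then $h\in\mathcal H$, and (3) allows $\Delta_{\{3\}}=\frac12\log88$. However, mutual information in parallel Gaussian channels is concave in the vector of signal-to-noise ratios, for any input of finite variance [15]. Applying this conditionally on $M$, user 3 learns at least the average of what users 1 and 2 learn. By the rate-distortion theorem, $\Delta_{\{3\}}\ge\frac12\log100$.

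### B. Results for threshold and matroid access structures

In the *private-measurement model*, $d=L$ and
$$Y_\ell=\sqrt{a_\ell}\,X_\ell+N_\ell,\qquad a_\ell>0,\qquad D_\ell<\sigma_\ell^2.$$
All the $X_\ell$ and $N_\ell$ are independent, and the $N_\ell$ are standard normal. Define
$$R_0=\sum_\ell\tfrac12\log\frac{\sigma_\ell^2}{D_\ell},\qquad c_\ell=\tfrac12\log(1+a_\ell D_\ell),\qquad s_\ell=\tfrac12\log\frac{1+a_\ell\sigma_\ell^2}{1+a_\ell D_\ell},$$
and let $w(B)=\min_{A\in\mathbb A}s(A\setminus B)$.

Call $\mathbb A$ *nondegenerate* if every user belongs to some, but not all, of the minimal authorized sets. In that case, $\mathbb A_0$ consists of the minimal authorized sets, $m_\ell=1$ for all $\ell$, and we may identify $\mathcal E_S$ with $S$. Theorem 1 is then exact and reads
$$R\ge R_0-w(\emptyset),\qquad \Delta_B\ge R_0+c(B)-[h(\mathcal L)-h(B)]\quad(B\in\mathbb B),\tag{4}$$
for some $h\in\mathcal H$.

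**Theorem 2.** *In the private-measurement model with a nondegenerate access structure, every achievable tuple satisfies*
$$R\ge R_0-w(\emptyset),\qquad\Delta_B\ge R_0+c(B)-w(B)\quad(B\in\mathbb B).\tag{5}$$
*If $\mathbb A$ is the family of spanning sets of an almost entropic matroid, then (5) describes $\mathcal R$ exactly. If $s_1=\dots=s_L$, then (5) describes $\mathcal R$ only in that case.*

The threshold structure $\{A:|A|\ge t\}$ comes from a uniform matroid, which is represented by a Reed–Solomon code. For $1\le t<L$, its region is therefore (5), where $w(B)$ is the sum of the $t-|B|$ smallest weights $s_\ell$ with $\ell\notin B$. The case $t=L$ is covered by Corollary 1.

**Example 1.** Let $L=4$, $\sigma_\ell^2=3$ and $a_\ell=D_\ell=1$, so that $c_\ell=s_\ell=\frac12$ and $R_0=2\log3$. Let the minimal authorized sets be $12$, $23$ and $34$. The maximal unauthorized sets are $13$, $24$ and $14$. Write $g_B=h(\mathcal L)-h(B)$. By (1) and submodularity,
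$$\tfrac12\ge h(3)\ge h(\mathcal L)-h(4)\ge g_{14}+g_{24}.$$

Let $x,y$ be independent with entropy $\frac12$. The assignments $(x,y,x,y)$ and $(0,x,x,0)$ give $(g_{13},g_{24},g_{14})=(\frac12,\frac12,0)$ and $(0,0,\frac12)$, respectively. Hence each of the three leakages can separately be reduced to $R_0+\frac12$. The smallest common leakage is $R_0+\frac34$, attained by averaging the two polymatroids. No converse that treats one unauthorized set at a time can give this value.

### C. Undecidability for arbitrary access structures

**Theorem 3.** *Consider the private-measurement model with a nondegenerate access structure, integer $\sigma_\ell^2$ and $a_\ell$, and $D_\ell=1$. No algorithm, given such an instance and integers $2^{2R}$ and $2^{2\Delta}$, decides whether rate $R$ and common leakage $\Delta$ are achievable.*

The number of users is part of the input. Since the first-order theory of the reals is decidable, Theorem 3 excludes any general description by polynomial inequalities in $2^{2R}$, $2^{2\Delta}$ and auxiliary real variables whose rational coefficients can be computed from the instance. The region of [1] has such a description. Theorems 2 and 3 are proved in Appendix A.

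## V. Converse Proof of Theorem 1

### A. Conversion to a canonical problem

Let $\beta_1,\dots,\beta_d$ be independent standard Brownian motions, independent of $\mathbf X$. Define
$$Z_j(p)=(p-b_j)X_j+\beta_j(p-b_j)\quad(p\ge b_j),\qquad \mathbf Z(\mathbf p)=(Z_j(p_j))_j.$$
Comparing covariances shows that $(\mathbf X,\mathbf Z(\mathbf p_S))$ has the law of $(\mathbf X,\operatorname{diag}(\mathbf p_S)\mathbb E[\mathbf X|Y_S])$. The second variable in this pair is a sufficient statistic of $Y_S$ for $\mathbf X$. Each constraint involves only one set $S$, so we may replace $Y_S$ with $\mathbf Z(\mathbf p_S)$. Moreover, $\mathbf Z(\mathbf p)$ is sufficient for the family of all $\mathbf Z(\mathbf p')$ with $\mathbf p'\le\mathbf p$.

For a given code, let
$$\Lambda(\mathbf p)=\tfrac1nI(\mathbf X^n;M|\mathbf Z^n(\mathbf p)),\qquad \mu_j(\mathbf p)=\tfrac1n\mathbb E\big\|X_j^n-\mathbb E[X_j^n|M,\mathbf Z^n(\mathbf p)]\big\|^2.$$
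The leakage to $B$ is $I(\mathbf X;Y_B)+\Lambda(\mathbf p_B)$, and $0\le\Lambda\le\frac1n\log|\mathcal M|$. Part (a) of the next lemma is the variance-drop lemma (cf. [7, Lemma 7]).

**Lemma 1.** *Suppose that $\psi\ge0$ and $\mu_j(\mathbf p)\le1/(p_j+\psi)$.*

*(a) If $\mathbf p'\ge\mathbf p$, then $\mu_j(\mathbf p')\le1/(p_j'+\psi)$.*

*(b) If $\mathbf p'$ is obtained from $\mathbf p$ by increasing entry $j$, then*
$$\Lambda(\mathbf p)-\Lambda(\mathbf p')\ge\rho(\psi,p_j)-\rho(\psi,p_j').$$

*Proof.* Let $\tau=p'_j-p_j$ and $\tilde X=\mathbb E[X_j^n|M,\mathbf Z^n(\mathbf p)]$. The increment $O=Z_j^n(p_j')-Z_j^n(p_j)$ equals $\tau X_j^n$ plus white Gaussian noise of variance $\tau$. This noise is independent of $(\mathbf X^n,M,\mathbf Z^n(\mathbf p))$. The estimator
$$\frac{(p_j+\psi)\tilde X+O}{p'_j+\psi}\tag{6}$$
therefore has mean square error at most $(p_j+\psi+\tau)/(p_j'+\psi)^2=1/(p_j'+\psi)$. By sufficiency, this proves (a).

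For (b), we may assume $\tau>0$. We have $n[\Lambda(\mathbf p)-\Lambda(\mathbf p')]=I(M;O|\mathbf Z^n(\mathbf p))$. Given $\mathbf Z^n(\mathbf p)$, the vector $O$ is white Gaussian with variance $\tau+\tau^2/p_j$. The vector $O-\tau\tilde X$ has average power at most $\tau+\tau^2/(p_j+\psi)$. The Gaussian maximum-entropy bound gives
$$\Lambda(\mathbf p)-\Lambda(\mathbf p')\ge\tfrac12\log\frac{1+\tau/p_j}{1+\tau/(p_j+\psi)}=\rho(\psi,p_j)-\rho(\psi,p'_j).\qquad\blacksquare$$

The hypothesis always holds with $\psi=0$, so $\Lambda$ is nonincreasing.

### B. A bound at the authorized sets

Until the last paragraph of this section, assume that the code meets the distortion levels $D_j$ without slack.

**Lemma 2.** *If $A\in\mathbb A_0$ and $\mathbf p\ge\mathbf p_A$, then $\Lambda(\mathbf p)\ge r(\mathbf p)-\kappa$.*

*Proof.* We raise the entries of $\mathbf p$, one at a time, to a large number $\lambda$, and apply Lemma 1(b) at each step.

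First raise the entries $j$ with $p_{A,j}<q_{j,m_j}$. Since $\mu_j(\mathbf p_A)\le\min\{D_j,1/p_{A,j}\}$, Lemma 1(a) allows us to use $\psi_j=[D_j^{-1}-p_{A,j}]^+$.

After these steps, the current vector is at least $(q_{j,m_j})_j$. It therefore dominates $\mathbf p_{A'}$ for every $A'\in\mathbb A_0$. For each remaining $j$, choose $A'\in\mathbb A_0$ with $p_{A',j}=q_{j,0}$. Lemma 1(a), applied at $\mathbf p_{A'}$, allows us to use $\psi_j=\phi_j$.

Summing over the steps, using $\Lambda\ge0$ and letting $\lambda\to\infty$, we obtain
$$\Lambda(\mathbf p)\ge\sum_j\rho(\psi_j,p_j).$$
Here $\psi_j=\phi_j$ unless $p_{A,j}$ is an intermediate level. In that case, $\phi_j-\psi_j\le p_{A,j}\le p_j$, and so
$$r_j(p_j)-\rho(\psi_j,p_j)=\tfrac12\log\frac{p_j+\phi_j}{p_j+\psi_j}\le\tfrac12.$$
There are at most $2\kappa$ such indices. $\blacksquare$

Taking $\mathbf p=\mathbf p_A$ gives (2) with a loss of at most $\kappa$.

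### C. Extraction of a polymatroid

Extend each list $q_{j,0}<\dots<q_{j,m_j}$ by the values $p_{B,j}$, $B\in\mathbb B$, that exceed $q_{j,m_j}$. Let $\mathcal N\supseteq\mathcal E$ be the set of pairs $(j,k)$, $k\ge1$, in the extended lists. Define $s_{j,k}$ on $\mathcal N$ by the same formula as before.

Let $\mathcal P$ be the finite grid of vectors whose entry $j$ belongs to list $j$. For $\mathbf p\in\mathcal P$ and $S\subseteq\mathcal N$, define
$$\mathcal J(\mathbf p)=\{(j,k)\in\mathcal N:q_{j,k}\le p_j\},\qquad\delta(\mathbf p)=r(\mathbf p)-\Lambda(\mathbf p),$$
$$\delta^\star(S)=\max\{\delta(\mathbf p):\mathbf p\in\mathcal P,\ \mathcal J(\mathbf p)\supseteq S\},\qquad u(S)=\delta^\star(\emptyset)-\delta^\star(S).$$

**Lemma 3.** *The function $u$ is almost entropic. Moreover, for $e=(j,k)$, we have $u(S\cup\{e\})\le u(S)+s_e$ whenever $k=1$ or $(j,k-1)\in S$.*

*Proof.* Take a sequence of successively finer finite quantizers of $\mathbb R^n$ that generates the Borel sets. Let $[\,\cdot\,]$ be one of them. Define
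$$\xi_{j,0}=[Z_j^n(q_{j,0})],\qquad \xi_{j,k}=\big(\xi_{j,k-1},[Z_j^n(q_{j,k})],\omega_{j,k}\big).$$
The $\omega_{j,k}$ are finite-valued, independent of each other and of all other variables, and have entropy at least $ns_{j,k}$. Hence
$$\gamma_{j,k}=H(\xi_{j,k}|\xi_{j,k-1})-ns_{j,k}\ge0.$$
Let $\xi_0=(\xi_{j,0})_j$ and $f(S)=H(\xi_S|\xi_0,M)$. By (P1), $f$ is almost entropic.

The chains $(\xi_{j,k})_k$ are independent across $j$. For $\mathcal J=\mathcal J(\mathbf p)$, it follows that $H(\xi_{\mathcal J}|\xi_0)=\gamma(\mathcal J)+ns(\mathcal J)$, and thus
$$f(\mathcal J)-\gamma(\mathcal J)=ns(\mathcal J)-I(M;\xi_{\mathcal J}|\xi_0).$$
We have $s(\mathcal J)=r(\mathbf q_0)-r(\mathbf p)$. As the quantizer is refined, the mutual information tends to $n[\Lambda(\mathbf q_0)-\Lambda(\mathbf p)]$, by martingale convergence and sufficiency. Therefore
$$f(\mathcal J(\mathbf p))-\gamma(\mathcal J(\mathbf p))\longrightarrow n[\delta(\mathbf q_0)-\delta(\mathbf p)].\tag{7}$$

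Now adjoin the elements $z_e$ of (P2). In the minimum that defines $f(S\cup z_{\mathcal N})$, replace $I$ with the smallest set $\mathcal J(\mathbf p)$ containing $S\cup I$. The $f$-term is unchanged because the $\xi_{j,k}$ are nested, and the $\gamma$-term does not increase. Hence
$$f(S\cup z_{\mathcal N})=\gamma(\mathcal N)+\min_{\mathbf p:\,\mathcal J(\mathbf p)\supseteq S}[f(\mathcal J(\mathbf p))-\gamma(\mathcal J(\mathbf p))].$$
The function $S\mapsto\frac1n[f(S\cup z_{\mathcal N})-f(z_{\mathcal N})]$ is almost entropic by (P1), and it converges to $u$ by (7). This proves the first claim.

For the second claim, let $\mathbf p$ attain $\delta^\star(S)$. If $e\in\mathcal J(\mathbf p)$, there is nothing to prove. Otherwise, $p_j=q_{j,k-1}$. Raising $p_j$ to $q_{j,k}$ lowers $r$ by $s_e$ and does not increase $\Lambda$. Thus $\delta^\star(S\cup\{e\})\ge\delta^\star(S)-s_e$. $\blacksquare$

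### D. The leakage bounds

For $S\subseteq\mathcal E$, define
$$v(S)=\min_{I\subseteq S}[u(I)+s(S\setminus I)].$$
By (P2), $v$ is almost entropic, and $v(\{e\})\le s_e$. Moreover, $v(\mathcal E_T)=u(\mathcal E_T)$ for every set $T$ of users. To see this, add the elements of $\mathcal E_T\setminus I$ to $I$ in order of increasing $k$. Lemma 3 then gives $u(\mathcal E_T)\le u(I)+s(\mathcal E_T\setminus I)$.

Let $\theta=[\delta^\star(\emptyset)-\kappa]^+$ and $h=\min\{v,\theta\}$, which is almost entropic by (P3).

For $A\in\mathbb A_0$, the inclusion $\mathcal J(\mathbf p)\supseteq\mathcal E_A$ implies $\mathbf p\ge\mathbf p_A$. Lemma 2 gives $\delta^\star(\mathcal E_A)\le\kappa$, and so $u(\mathcal E_A)\ge\theta$. Consequently $h(\mathcal E_A)=\theta=h(\mathcal E)$, and $h\in\mathcal H$.

For $B\in\mathbb B$, the vector $\mathbf p=\mathbf p_B\vee\mathbf q_0$ lies in $\mathcal P$ and satisfies $\mathcal J(\mathbf p)\supseteq\mathcal E_B$. Hence
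$$h(\mathcal E)-h(\mathcal E_B)\ge\delta^\star(\emptyset)-\kappa-u(\mathcal E_B)=\delta^\star(\mathcal E_B)-\kappa\ge r(\mathbf p)-\Lambda(\mathbf p)-\kappa.$$
Since $\Lambda(\mathbf p_B)\ge\Lambda(\mathbf p)$, this is (3) with a loss of at most $\kappa$. The same $h$ serves every $B$.

Finally, for an achievable tuple, apply the argument with $D_j+\epsilon$ in place of $D_j$. The sets $\mathcal E_S$ and the number $\kappa$ do not depend on the distortions, while $r$ and $s$ are continuous in them. The resulting functions $h$ are bounded. A convergent subsequence as $\epsilon\to0$ completes the proof. $\blacksquare$

## VI. Conclusion

For parallel Gaussian sources without intermediate levels, we characterized the rate-leakage region of every access structure through almost entropic polymatroids. With intermediate levels, the characterization holds up to half a bit per level, and it can fail to be exact. Already with one private measurement per user, membership in the region is undecidable in general. Our characterization does not cover non-parallel sources or distortion levels that depend on the authorized set.

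## Appendix A: Proofs of Theorem 2 and Theorem 3

### A. Proof of Theorem 2

For $h\in\mathcal H$ and $A\in\mathbb A$, we have $h(\mathcal L)=h(A)\le h(B)+s(A\setminus B)$. Thus $h(\mathcal L)-h(B)\le w(B)$, and (4) implies (5).

Suppose that $\mathbb A$ is the family of spanning sets of an almost entropic matroid with rank function $\operatorname{rk}$. Let $\mathcal W_\theta=\{\ell:s_\ell\le\theta\}$ and
$$h(S)=\int_0^\infty[\operatorname{rk}(S\cup\mathcal W_\theta)-\operatorname{rk}(\mathcal W_\theta)]\,d\theta.$$
This is a finite nonnegative combination of contractions, so it is almost entropic. For $S=\{\ell\}$, the integrand is at most 1 and vanishes when $\theta\ge s_\ell$. For a spanning set, it equals the integrand for $\mathcal L$. Hence $h\in\mathcal H$.

Starting from $B$, scan the other users in order of nondecreasing $s_\ell$ and keep those that raise the rank. Let $K$ be the set of users kept. Then $B\cup K$ is authorized, and exactly $\operatorname{rk}(\mathcal L)-\operatorname{rk}(B\cup\mathcal W_\theta)$ members of $K$ have $s_\ell>\theta$. Integrating over $\theta$ gives
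$$h(\mathcal L)-h(B)=s(K)\ge w(B).$$
Thus (5) is achievable.

Conversely, suppose that all the $s_\ell$ equal $\bar s$ and that the corner point of (5) is achievable. By (4) and the first paragraph, some $h\in\mathcal H$ satisfies $h(\mathcal L)-h(B)=w(B)$ for all $B\in\mathbb B$. This identity also holds on $\mathbb A$, where both sides vanish. Hence $h(S)/\bar s=[w(\emptyset)-w(S)]/\bar s$ is an integer-valued polymatroid that is at most 1 on singletons. It is therefore the rank function of an almost entropic matroid. Its spanning sets are the sets with $w(S)=0$, which are the authorized sets. $\blacksquare$

### B. Proof of Theorem 3

Yashfe proved that no algorithm decides whether a given finite matroid is almost entropic [14, Theorem 1 and the equivalent statement following it]. Deleting loops does not affect this property, and matroids of rank at most 1 have it. So consider a loopless matroid on a set $E$, of rank $\varrho\ge2$.

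**The instance.** Create one user for each $\ell\in E$, with $\sigma_\ell^2=3$ and $a_\ell=1$. These users have $c_\ell=s_\ell=\frac12$. Create a further user $u_H$ for each hyperplane $H$, with
$$\sigma_{u_H}^2=2^\varrho,\qquad a_{u_H}=2^{|E\setminus H|}-1.$$
Then $c_{u_H}=|E\setminus H|/2$. Also $s_{u_H}\ge(\varrho-1)/2$, because $a_{u_H}\ge1$.

Associate the set $\{\ell\}$ with user $\ell$ and the set $H$ with user $u_H$. Let $\pi(S)$ be the union of the sets associated with the users in $S$. Authorize $S$ if $\pi(S)$ spans the matroid.

The bases and the pairs $\{u_H,\ell\}$ with $\ell\notin H$ are minimal authorized sets. Every element of $E$ lies in some hyperplane, so these sets show that $\mathbb A$ is nondegenerate. The maximal unauthorized sets are $B_H=H\cup\{u_H\}$, and they all satisfy $c(B_H)=|E|/2$.

Set $R=R_0$ and $\Delta=R_0+(|E|-1)/2$. Then $2^{2R}$ and $2^{2\Delta}$ are integers. By (4), this pair is achievable if and only if some $h\in\mathcal H$ satisfies
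$$h(\mathcal L)-h(B_H)\ge\tfrac12\quad\text{for every hyperplane }H.\tag{8}$$

**Equivalence.** If the matroid is almost entropic, then $h(S)=\frac12\operatorname{rk}(\pi(S))$ belongs to $\mathcal H$ and satisfies (8).

Conversely, assume (8), and let $g$ be the restriction of $2h$ to $E$. Then $g\le1$ on singletons, $g(A)=g(E)$ for each basis $A$, and $g(H)\le g(E)-1$ for each hyperplane $H$.

Given $S\subseteq E$, choose a maximal independent subset $I\subseteq S$ and extend it to a basis $A$. Add the elements of $A\setminus I$ to $S$ one at a time. Just before $e$ is added, the current set lies in the hyperplane spanned by $A\setminus\{e\}$. Adding $e$ to that hyperplane raises $g$ by at least 1. By submodularity, adding $e$ to the current set does too. Hence
$$g(S)\le g(E)-|A\setminus I|.$$
Taking $S=\emptyset$ and using $g(A)\le\varrho$, we get $g(E)=\varrho$. It follows that $g(S)\le|I|$. Also $g(S)\ge g(I)\ge g(A)-|A\setminus I|=|I|$. Thus $g=\operatorname{rk}$, and the matroid is almost entropic. $\blacksquare$

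## Appendix B: Achievability Proof of Theorem 1

Fix $h\in\mathcal H$ and $\epsilon>0$. Constants implicit in $O(\epsilon)$ depend only on the model.

We use the Slepian–Wolf theorem [18] in the following form. For i.i.d. copies of $(U,V)$ with $U$ finite-valued, random binning of the $U$-sequence at a total rate above $H(U|V)$ allows its recovery from the $V$-sequence with vanishing average error probability. Finitely many such requirements can therefore be met by one choice of the bins. Continuous $V$ is handled by quantization.

### A. Successive quantization

In this subsection and the next, fix a component and omit its index $j$. Let
$$\psi_k=\frac{\phi\,(q_k-q_0)}{q_k+\phi}\quad(0\le k<m),\qquad\psi_m=\phi.$$
These numbers are nondecreasing. For $k<m$, substitution and the bound $\psi_k\le q_k$ give
$$\rho(\psi_k,q_0)=r(q_0)-r(q_k),\qquad\rho(\psi_k,q_k)\le\tfrac12.\tag{9}$$

A Gaussian source is successively refinable in any finite number of stages [16], [17]. Thus, for every $\eta>0$ and all large $N$, there are finite-valued functions $Q_0,\dots,Q_m$ of $X^N$, each determined by the next, with the following properties. First, $H(Q_k)\le N(\rho(\psi_k,b)+\eta)$. Second, $\mathbb E[X^N|Q_k]$ has distortion at most $1/(b+\psi_k)+\eta$. If $m\ge1$, we take $Q_0$ constant.

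Apply Lemma 1 to $M=Q_k$, with a gain $\psi$ that tends to $\psi_k$ as $\eta\to0$. Raising the precision from $b$ to $p$ bounds $H(Q_k|Z^N(p))$ from above. Raising it from $p$ to infinity bounds it from below. For small $\eta$, we obtain
$$\Big|\tfrac1NH(Q_k|Z^N(p))-\rho(\psi_k,p)\Big|\le\epsilon\qquad(p\ge b).\tag{10}$$
Since $q_0+\phi\ge1/D$, we may also assume that the estimator (6), based on $Q_m$ and $Z^N(p)$, has distortion at most $D+\epsilon$ whenever $p\ge q_0$.

### B. Binning of each component

Let $n$ be a large multiple of $N$. From now on, $Q_k$ denotes $n/N$ independent copies of the quantizer output. Form the following bin indices, with rates measured per source symbol:

- for $1\le k\le m$, an index $W_k$ of $Q_k$ with $\nu_k=\lceil2^{n(s_k+3\epsilon)}\rceil$ values;
- for $1\le k<m$, an index $T_k$ of $Q_k$ at rate $\frac12+2\epsilon$;
- an index $T_m$ of $Q_m$ at rate $r(q_m)+2\epsilon$.

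Let $T$ be the collection of the indices $T_k$. By (9) and (10), the bins can be chosen so that the following decodings succeed with probability tending to 1:

- $Q_k$ from $(T_k,Z^n(q_k))$, for each index $T_k$;
- $Q_k$ from $(W_k,Q_{k-1},Z^n(q_0))$, for $1\le k<m$, since the conditional entropy rate is at most $s_k+2\epsilon$;
- $Q_m$ from $(W_m,T_m,Q_{m-1},Z^n(q_0))$ if $m\ge1$, since the conditional entropy rate is at most $s_m+r(q_m)+2\epsilon$.

For large $n$, Fano's inequality gives
$$H(W_1,\dots,W_k|T,Z^n(q_k))\le n\epsilon\qquad(1\le k\le m),\tag{11}$$
$$H(Q_m|T,W_1,\dots,W_m,Z^n(q_0))\le n\epsilon.\tag{12}$$
For every $p\ge b$, we also have
$$\tfrac1nH(T|Z^n(p))\le r(\max\{p,q_m\})+\tfrac12[m-1]^++O(\epsilon).\tag{13}$$
For $p\le q_m$, this follows from the size of $T$. For $p>q_m$, it follows from (10), because $T$ is a function of $Q_m$.

### C. Combining the components

Let $\mathbf W=(W_e)_{e\in\mathcal E}$, regarded as an element of the group $\Gamma=\prod_{e}\mathbb Z_{\nu_e}$.

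**Lemma 4.** *For suitable arbitrarily large $n$, there is a function $F$ of $\mathbf W$ such that*
$$H(\mathbf W|F,W_{\mathcal E_A})=O(n\epsilon)\qquad(A\in\mathbb A_0),\tag{14}$$
$$\tfrac1nH(F|W_S)\le s(\mathcal E\setminus S)-[h(\mathcal E)-h(S)]+O(\epsilon)\qquad(S\subseteq\mathcal E).\tag{15}$$

*Proof.* If $\mathcal E$ is empty, take $F$ constant. Otherwise, choose finite-valued $(U_e)_{e\in\mathcal E}$ with rational joint probabilities such that $|H(U_S)-h(S)|\le\epsilon$ for all $S$. Take $n$ to be a multiple of their denominators as well as of $N$.

Let $C$ be the length-$n$ type class of this distribution. Its projection $C_S$ onto the coordinates in $S$ is the type class of $U_S$, so $\log|C_S|=nH(U_S)-O(\log n)$. By permutation symmetry, each fiber of this projection has size $|C|/|C_S|$. By (1), $|C_{\{e\}}|\le2^{nH(U_e)}\le\nu_e$. We may therefore label the members of $C_{\{e\}}$ by distinct elements of $\mathbb Z_{\nu_e}$ and regard $C$ as a subset of $\Gamma$.

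We use the classical covering by random translates. Draw $g_1,\dots,g_K$ independently and uniformly from $\Gamma$, where
$$K=\Big\lceil\frac{|\Gamma|}{|C|}\ln(4|\Gamma|)\Big\rceil.$$
The sets $g_i+C$ fail to cover $\Gamma$ with probability at most $|\Gamma|e^{-K|C|/|\Gamma|}\le\frac14$.

Let $J_S(\mathbf w)$ be the number of indices $i$ with $(\mathbf w-g_i)_S\in C_S$. It depends on $\mathbf w$ only through $w_S$, and its mean over the $g_i$ is $K|C_S|/|\Gamma_S|$. By Markov's inequality, with probability at least $\frac12$,
$$\mathbb E_{\mathbf W}J_S(\mathbf W)\le2^{|\mathcal E|+1}K|C_S|/|\Gamma_S|\quad\text{for all }S.$$
Fix translates that cover $\Gamma$ and satisfy these bounds. Let $F$ be the least $i$ with $\mathbf W\in g_i+C$.

Given $F$ and $W_{\mathcal E_A}$, at most $|C|/|C_{\mathcal E_A}|$ values of $\mathbf W$ remain. Since $h(\mathcal E_A)=h(\mathcal E)$, this proves (14). Given $W_S$, at most $J_S(\mathbf W)$ values of $F$ remain. Jensen's inequality gives
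$$H(F|W_S)\le\log|\Gamma_{\mathcal E\setminus S}|-\log\frac{|C|}{|C_S|}+O(\log n),$$
which proves (15). $\blacksquare$

### D. Rate, distortion and leakage

Let $\mathbf Q$ collect the finest quantizer outputs of all components. Let $\mathbf T$ collect their indices $T$, and set $G=(\mathbf T,F)$. Then $G$ is a function of $\mathbf Q$.

By (11), $H(W_{\mathcal E_S}|\mathbf T,\mathbf Z^n(\mathbf p_S))\le dn\epsilon$ for every set $S$ of users. Every authorized set has a precision vector that dominates that of a member of $\mathbb A_0$. Combining this with (14) and (12), we obtain
$$H(\mathbf Q|G,\mathbf Z^n(\mathbf p_A))=O(n\epsilon)\qquad(A\in\mathbb A).\tag{16}$$
For $B\in\mathbb B$, (11), (13) and (15) give
$$\begin{aligned}
\tfrac1nH(G|\mathbf Z^n(\mathbf p_B))
&\le\tfrac1nH(\mathbf T|\mathbf Z^n(\mathbf p_B))+d\epsilon+\tfrac1nH(F|W_{\mathcal E_B})\\
&\le\sum_jr_j(\max\{p_{B,j},q_{j,m_j}\})+s(\mathcal E\setminus\mathcal E_B)-[h(\mathcal E)-h(\mathcal E_B)]+\kappa+O(\epsilon)\\
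&=r(\mathbf p_B\vee\mathbf q_0)-[h(\mathcal E)-h(\mathcal E_B)]+\kappa+O(\epsilon).
\end{aligned}\tag{17}$$
The last step holds because the weights $s_{j,k}$ telescope.

Finally, treat a block of length $n$ as one symbol and apply the Slepian–Wolf theorem to many blocks. The message $M$ has two parts. The first is a bin index of the $G$-sequence, at a rate just above $\max_{A\in\mathbb A}\frac1nH(G|\mathbf Z^n(\mathbf p_A))$. The second is a bin index of the $\mathbf Q$-sequence, at rate $O(\epsilon)$. By (16), every authorized set recovers the $G$-sequence and then the $\mathbf Q$-sequence with vanishing error probability.

*Rate.* Since $G$ is a function of $\mathbf Q$, (10) bounds the total rate by $\max_{A\in\mathbb A_0}r(\mathbf p_A)+O(\epsilon)$.

*Distortion.* Each authorized set applies (6) to the decoded quantizer outputs. This estimator is a fixed linear combination of a bounded vector and Gaussian side information. By the Cauchy–Schwarz inequality, decoding errors add a vanishing amount to the distortion $D_j+\epsilon$.

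*Leakage.* The first part of $M$ is a function of the $G$-sequence, and the second has rate $O(\epsilon)$. The leakage to $B$ is thus at most
$$I(\mathbf X;Y_B)+\tfrac1nH(G|\mathbf Z^n(\mathbf p_B))+O(\epsilon).$$
By (17), this exceeds the right-hand side of (3) by at most $\kappa+O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. $\blacksquare$

## References

[1] H. ZivariFard and R. A. Chou, "Secure source coding resilient against compromised users via an access structure," arXiv:2407.20901, 2024.

[2] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, 1979.

[3] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[4] E. Ekrem and S. Ulukus, "Secure lossy transmission of vector Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[5] Y. Xu and G. Chen, "New proofs of extremal inequalities with applications," arXiv:2109.00377, 2021.

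[6] S. Watanabe, "The rate-distortion function for product of two sources with side-information at decoders," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[7] S. Unal and A. B. Wagner, "Vector Gaussian rate-distortion with variable side information," arXiv:1612.03455, 2016.

[8] C. Tian and S. N. Diggavi, "Side-information scalable source coding," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[9] E. F. Brickell and D. M. Davenport, "On the classification of ideal secret sharing schemes," *J. Cryptology*, vol. 4, 1991.

[10] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[11] Y. Liu, L. Ong, P. L. Yeoh, P. Sadeghi, J. Kliewer, and S. Johnson, "Information leakage in index coding," arXiv:2205.10821, 2022.

[12] F. Matúš, "Two constructions on limits of entropy functions," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

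[13] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016; arXiv:1310.5957.

[14] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[15] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[16] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

[17] M. Effros, "Distortion-rate bounds for fixed- and variable-rate multiresolution source codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.
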